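\documentclass[12pt,a4paper]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ep}{\varepsilon}
\begin{document}

\title{The Shape of Trading Envelopes in Optimal Liquidation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Execution algorithms often compute an Almgren-Chriss trading curve and then use limit orders to stay within an envelope drawn around it. We derive this envelope from a single control problem. A CARA trader sells lots of size $\Delta$ in a controlled, uniformly recurrent Markovian order book with finitely many states and bounded premiums. The model allows for general intensity shapes, partial fills and, in a large-order scaling, price moves caused by the same events as the fills. There is no drift or permanent impact, long-run volatility is not controlled, and complete liquidation is optimal in the limit. We prove that the optimal certainty equivalent is $\theta-\kappa\sqrt\Delta+o(\sqrt\Delta)$, where $\theta$ is an Almgren-Chriss value, and we compute $\kappa$. With finitely many actions, as on a tick grid, and a binding deadline, $\kappa>0$ for all but finitely many initial inventories. Whenever $\kappa>0$, one envelope, the same for all books after rescaling, is asymptotically optimal: the boundary that a Brownian motion hits by time $r$ with probability $r^2$. Under two further nondegeneracy conditions, the rescaled inventory of every asymptotically optimal strategy converges, on the final segment of the trading curve, to a Brownian motion reflected on this boundary.
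\end{abstract}

\section{Introduction}

Since the work of Almgren and Chriss \cite{AC}, liquidation has usually been split into two problems. A trading curve balances execution costs against price risk, and order placement tactics then try to obtain the scheduled volume. Fills are random, so the inventory drifts away from the curve. Practitioners connect the two layers by an envelope, and trade more aggressively when the inventory reaches it \cite{MMS}.

A first family of models treats scheduling and placement together, through a fill intensity that depends on the quote. It starts with Bayraktar and Ludkovski \cite{BL} and Gu\'eant, Lehalle and Fernandez-Tapia \cite{GLFT}, and has recently been extended to signals \cite{Yu} and passive impact \cite{BBNT}. Gu\'eant and Lehalle \cite{GL} showed that, for smooth intensities satisfying a structural inequality, the risk-averse problem converges to an Almgren-Chriss problem as the order size $\Delta$ vanishes. (For market orders, see \cite{KM}.) Non-execution risk disappears in this limit, so the limit tells neither what this risk costs nor how to manage it. Partial fills and the link between prices and fills are also left open in \cite{GL}.

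A second family starts from the separation into two layers. Tactics for a small order in a Markovian book are optimized in \cite{LMR}. In \cite{BBR}, placement is guided by the value function of the scheduling problem. In \cite{BCLW}, departures from a given schedule are penalized.

The gap between a stochastic selling problem and its fluid limit has mainly been studied in revenue management, for a risk-neutral seller. In our units, it is $O(\sqrt\Delta)$ \cite{GvR}. It is of order $\Delta\log(1/\Delta)$ for smooth demand and scarce inventory \cite{Ja,WW}. With finitely many actions it is $O(\Delta)$ \cite{JK}, except for degenerate inventories, where it can be of order $\sqrt\Delta$ \cite{BW}.

In this paper, we solve the risk-averse problem up to $o(\sqrt\Delta)$ for a finite-state Markovian book, under hypotheses (H1)-(H3) below. The first-order term is an Almgren-Chriss value whose cost function is computed from the book. With finitely many actions this function has corners, and price risk pushes the trading speed onto them. The degenerate case of the risk-neutral theory thus becomes the rule when the deadline is binding. We find the exact coefficient of $\sqrt\Delta$, construct an envelope strategy that attains it, and show, in the nondegenerate case, that all asymptotically optimal strategies have the same envelope. Up to scaling, this envelope does not depend on the book. It solves the inverse first-passage problem for the distribution function $r^2$.

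Several tools are borrowed. Averaging of fast controlled chains and perturbed test functions are classical \cite{AG,Ev}, as is the link between singular control and optimal stopping \cite{KS}. The inverse first-passage problem was solved in \cite{An,CCCS,EJ}, and we use its optimal stopping representation, due to Ekstr\"om and Janson \cite{EJ}. The condition defining the envelope is a continuous analogue of the one found by Brumelle and McGill \cite{BM} for nested airline fare classes.

Section 2 presents the model and Section 3 builds the associated Almgren-Chriss problem. The main results are stated in Section 4 and proved in Section 5. Section 6 applies them to tick grids.

\section{Optimal execution in a Markovian order book: the model}

\subsection{Setup of the model}

A trader has $q_0>0$ shares to sell over $[0,T]$. The state $Y_t$ of the book belongs to a finite set $\mathcal Y$. It may record queue sizes, the spread, and the position of the trader's orders. Each event carries a mark
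$$(y',z,\delta,\zeta)\in\mathcal Y\times[0,1]\times[-C_0,C_0]^2,$$
where $y'$ is the new state, $z$ the fraction of a lot sold by the trader, $\delta$ the premium over the reference price $S$, and $\zeta$ a price innovation. At an event, inventory and cash move according to
$$q_t=q_{t-}-\Delta z,\qquad X_t=X_{t-}+\Delta z(S_t+\delta),\qquad X_0=0.$$

For each $y$, the available actions form a convex, weakly compact set $\mathcal N(y)$ of finite nonnegative measures on the marks. It contains an idle action, under which $z=0$. A \emph{strategy} consists of a filtered probability space carrying the events and a predictable process $\nu_t\in\mathcal N(Y_{t-})$, such that the events have compensator $\Delta^{-1}\nu_t\,dt$. The idle action must be used once $q_{t-}\le0$, so that $q_t>-\Delta$. We write $\nu[\cdot]$ for the integral against $\nu$, and $\nabla\psi=\psi(y')-\psi(y)$.

A \emph{tactic} is a stationary rule $\pi=(\pi_y)_y\in\prod_y\mathcal N(y)$. We make two hypotheses on the market.

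\noindent\textbf{(H1)} There is a state $y_*$ that is reached, when $\Delta=1$, in expected time at most $C_0$, from every state and under every tactic.

\noindent\textbf{(H2)} For some $\gamma,\sigma>0$, the price and the absolute risk aversion $\gamma_\Delta$ follow one of two regimes.
\begin{itemize}
\item \emph{Regime I.} $S_t=S_0+\sigma W_t$, with $W$ a Brownian motion of the filtration, and $\gamma_\Delta=\gamma$.
\item \emph{Regime II.} $S$ moves only at events, by $\zeta$, and $\gamma_\Delta=\gamma\Delta$. There is $\psi_\sigma:\mathcal Y\to\mathbb R$ such that $\nu[\zeta]=0$ and $\nu[\zeta^2+\nabla\psi_\sigma]=\sigma^2$ for all $y$ and $\nu\in\mathcal N(y)$.
\end{itemize}

Shares left at time $T$ are sold at a discount given by a nondecreasing function $\ell:[0,q_0]\to\mathbb R$. The certainty equivalent of a strategy, net of the initial mark-to-market value, is
$$\CE=-\frac1{\gamma_\Delta}\log\E\exp\Big(-\gamma_\Delta\big(X_T+q_TS_T-\ell(q_T^+)q_T^+-q_0S_0\big)\Big),$$
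and $\theta_\Delta$ is its supremum over strategies.

Three comments are in order. First, Regime I is the scaling of \cite{GL}. When $\mathcal Y$ is a point and $z=1$ at each fill, we obtain their driftless model with quotes restricted to a compact set, and without their structural inequality. Convexity of $\mathcal N(y)$ means that the trader may randomize.

Second, Regime II describes a large order in a fixed market. If time and quantities are counted in units of $\Delta$, the book no longer depends on $\Delta$. The trader sells $q_0/\Delta$ lots in time $T/\Delta$, with risk aversion scaled so that price risk and execution costs are comparable. Within an event, $\zeta$ may depend arbitrarily on the fill. An order resting at $S_{t-}+a$ earns $\delta=a-\zeta$, which accounts for adverse selection. A mid-price of the form $S+g(Y)$ is handled by including $g(Y)$ in $\delta$.

Third, (H2) lets instantaneous volatility depend on the state of the book, but the trader cannot change its long-run level or create a permanent drift.

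Throughout, $C$ and $O(\cdot)$ denote deterministic bounds that are uniform in small $\Delta$ and in the strategy.

\subsection{An additive criterion}

Let $\phi=\frac12\gamma\sigma^2$ and, summing over events,
$$\J=\Delta\sum z\delta-\phi\int_0^Tq_t^2\,dt-\ell(q_T^+)q_T^+.$$
The total volume is at most $q_0+\Delta$, so $|\J|\le C$.

\begin{Lemma}\label{red}
For each strategy there is a probability $\Q\sim\PP$, with $\E^{\PP}[d\PP/d\Q]\le C$, under which the compensator is multiplied by a predictable factor $1+O(\Delta)$, and such that
$$\E^{\Q}\J-C\,\mathrm{Var}^{\Q}(\J)-C\Delta\le\CE\le\E^{\Q}\J+C\Delta.$$
\end{Lemma}

\noindent\textbf{Proof:} We have $X_T+q_TS_T-q_0S_0=\Delta\sum z\delta+\int q_{t-}dS_t$. In Regime I, take $d\Q/d\PP=\exp(-\gamma\sigma\int q\,dW-\gamma\phi\int q^2dt)$, which leaves the compensator unchanged. In Regime II, take
$$\frac{d\Q}{d\PP}=\exp\Big(\sum f-\frac1\Delta\int_0^T\nu_t[e^f-1]\,dt\Big),\qquad f=-\gamma\Delta q_{t-}\zeta+\tfrac12\gamma^2\Delta^2q_{t-}^2\nabla\psi_\sigma,$$
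which multiplies it by $e^f$. By (H2), $\Delta^{-1}\nu_t[e^f-1]=\gamma\Delta(\phi q_{t-}^2+O(\Delta))$. Also, $\sum q_{t-}^2\nabla\psi_\sigma=O(1)$ by summation by parts, since $q^2$ has bounded variation.

In both regimes $d\PP/d\Q$ is at most a constant times an exponential $\PP$-martingale, and
$$\CE=-\gamma_\Delta^{-1}\log\E^{\Q}e^{-\gamma_\Delta\J}+O(\Delta).$$
Jensen's inequality gives the upper bound. A second-order expansion of the exponential around $\E^{\Q}\J$ gives the lower bound.\qed

From now on, expectations along a strategy are taken under $\Q$. By the Cauchy-Schwarz inequality, convergence in $\Q$-probability implies convergence in $\PP$-probability. If $\psi(t,y)$ is bounded and Lipschitz in $t$, Dynkin's formula for $\Delta\psi(t,Y_t)$ gives
\begin{equation}\label{dyn}
\int_0^t\nu_s[\nabla\psi(s,\cdot)]\,ds=\big(\text{a martingale with bracket }O(\Delta)\big)+O(\Delta).
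\end{equation}

\section{The associated Almgren-Chriss problem}

\subsection{Tactics and execution costs}

By (H1), each tactic has a unique invariant law $\mu_\pi$, which is therefore continuous in $\pi$. For a continuous function $f(y,\nu)$, let $\bar f(\pi)=\sum_y\mu_\pi(y)f(y,\pi_y)$ and $f^*=\max_\pi\bar f(\pi)$. We recall a standard fact (see \cite{Pu}).

\begin{Lemma}\label{erg}
There is $\psi_f:\mathcal Y\to\mathbb R$ such that
$$\max_{\nu\in\mathcal N(y)}\big\{f(y,\nu)+\nu[\nabla\psi_f]\big\}=f^*\quad\text{for all }y,$$
with $\|\psi_f\|_\infty\le2C_0\|f\|_\infty$ and $\|\psi_f-\psi_g\|_\infty\le2C_0\|f-g\|_\infty$. For a fixed tactic, the Poisson equation $f(y,\pi_y)+\pi_y[\nabla\psi]=\bar f(\pi)$ has a solution satisfying the same bound.
\end{Lemma}

\noindent\textbf{Proof:} Let $\psi^\alpha$ solve the discounted equation $\alpha\psi^\alpha=\max_\nu\{f+\nu[\nabla\psi^\alpha]\}$, so that $\|\alpha\psi^\alpha\|_\infty\le\|f\|_\infty$. Dynkin's formula under a maximizing tactic, up to the hitting time $T_*$ of $y_*$, gives $|\psi^\alpha-\psi^\alpha(y_*)|\le2C_0\|f\|_\infty$. A subsequential limit as $\alpha\to0$ solves the equation with some constant on the right, and averaging against invariant laws identifies this constant as $f^*$. Dynkin's formula then gives $\psi_f(y)=\max_\pi\E_y^\pi\int_0^{T_*}(f-f^*)\,dt$, whence the bounds. The last claim is the case $\mathcal N(y)=\{\pi_y\}$.\qed

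The speed, cost and volume variance of a tactic are
$$v(\pi)=\sum_y\mu_\pi(y)\pi_y[z],\quad c(\pi)=-\sum_y\mu_\pi(y)\pi_y[z\delta],\quad D(\pi)=\sum_y\mu_\pi(y)\pi_y[(z+\nabla\chi_\pi)^2],$$
where $\pi_y[z+\nabla\chi_\pi]=v(\pi)$ and $\chi_\pi(y_*)=0$. All three are continuous in $\pi$. The set of pairs $(v(\pi),c(\pi))$ is compact. It is also convex, because the families $(\mu_\pi(y),\mu_\pi(y)\pi_y)_y$ form a convex set. With $\bar v=\max_\pi v(\pi)$, the \emph{execution cost function}
$$L(w)=\min\{c(\pi):v(\pi)=w\},\qquad w\in[0,\bar v],$$
is thus convex and continuous, and $|L(w)|\le C_0w$. We denote by $\Pi_w$ the set of minimizers, and put
$$H(p)=\max_{0\le w\le\bar v}\big(pw-L(w)\big).$$
Note that $H(p)=f^*$ for $f(y,\nu)=\nu[z(\delta+p)]$. We write $\psi_p$ for the corresponding function of Lemma \ref{erg}. It is Lipschitz in $p$.

Our last hypothesis says that the order can be completed, and that the discount makes completion worthwhile.

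\noindent\textbf{(H3)} $q_0<\bar vT$ and $\ell(0)\ge L'_+(q_0/T)$.

\subsection{The trading curve}

Define
$$\theta=-\min\Big\{\int_0^T\big(L(-q'(t))+\phi q(t)^2\big)dt:\ q(0)=q_0,\ q(T)=0,\ 0\le-q'\le\bar v\Big\}.$$
By compactness and strict convexity, there is a unique minimizer $q^*$. Let $v^*=-{q^*}'$.

\begin{Lemma}\label{curve}
The speed $v^*$ is nonincreasing. Let $v=v^*(T-)$, $t_*=\inf\{t:v^*(t)=v\}\wedge T$ and $p_\pm=L'_\pm(v)$, with $p_-=-\infty$ if $v=0$. Then $v<\bar v$, $p_+\le\ell(0)$, and there is a function $p$ such that
$$p'=-2\phi q^*,\qquad H(p(t))=p(t)v^*(t)-L(v^*(t)),\qquad p(t_*)=p_+,\qquad p(T)\ge p_-.$$
\end{Lemma}

\noindent\textbf{Proof:} As a function of the prescribed value of $q(T)$, the minimum is convex and finite near $0$. The terminal constraint therefore has a multiplier $p(T)$. With $p(t)=p(T)+2\phi\int_t^Tq^*$, the first-order condition says that $v^*(t)$ maximizes $p(t)w-L(w)$. Since $p$ is strictly decreasing while $q^*>0$, the speed is nonincreasing. Hence $v\le q_0/T$, and (H3) gives $v<\bar v$ and $p_+\le\ell(0)$. On $[t_*,T]$ we have $p_-\le p\le p_+$, and before $t_*$ we have $p\ge p_+$. So $p(t_*)=p_+$ if $t_*>0$. If $t_*=0$, we obtain this by adding a nonnegative constant to $p$.\qed

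Expanding $q_t^2$ around $q^*(t)$ and integrating $2\phi q^*(q-q^*)=-p'(q-q^*)$ by parts gives the pathwise identity
\begin{equation}\label{loss}
\theta-\J=\int_0^TH(p(t))\,dt-\Delta\sum z\big(\delta+p(t)\big)+\phi\int_0^T(q-q^*)^2dt+\ell(q_T^+)q_T^+-p(T)q_T.
\end{equation}

We say that the curve has a \emph{final segment} if $v>0$ and $t_*<T$. In that case $q^*(t)=v(T-t)$ on $[t_*,T]$. Lemma \ref{curve} gives $p_+-p_-\ge\phi v(T-t_*)^2>0$, so $L$ has a corner at $v$. We then set
\begin{equation}\label{par}
G=p_+-p_-,\quad D=\min_{\pi\in\Pi_v}D(\pi),\quad s_0=\sqrt{\frac{2G}{\gamma\sigma^2v}},\quad u=\frac{T-t_*}{s_0}\in(0,1],\quad\rho=\sqrt{\Delta Ds_0}.
\end{equation}
The Cauchy-Schwarz inequality gives $D>0$. In terms of the rescaled time to go $r=(T-t)/s_0$,
\begin{equation}\label{pp}
p(t)=p_+-G(u^2-r^2),\qquad 0\le r\le u.
\end{equation}

\section{Limit regime $\Delta\to0$: the second order}

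\subsection{Main results}

Let $B$ be a standard Brownian motion. As recalled in Section 4.2, there is a unique continuous function $\beta:(0,1)\to\mathbb R$ such that
\begin{equation}\label{ifp}
\tau=\inf\{r>0:B_r\ge\beta(r)\}\quad\text{satisfies}\quad\PP(\tau\le r)=r^2,\qquad0<r<1.
\end{equation}
Let $K(r)=\int_0^r2s\beta(s)\,ds$. We shall see that $K>0$ on $(0,1)$ and $K(1)=0$.

\begin{Theorem}[Cost of non-execution risk]\label{T1}
Under (H1)-(H3), in both regimes,
$$\theta_\Delta=\theta-\kappa\sqrt\Delta+o(\sqrt\Delta).$$
If the trading curve has no final segment, $\kappa=0$. Otherwise, with the notation \eqref{par},
$$\kappa=G\sqrt{Ds_0}\times\begin{cases}K(u)&\text{if }t_*>0,\\ K(u)+\E[B_u^+;\tau>u]&\text{if }t_*=0.\end{cases}$$
In particular, $\kappa>0$ if and only if there is a final segment and $u<1$.
\end{Theorem}

We now describe strategies that attain this value. Choose tactics $\pi^w\in\Pi_w$, measurably in $w$, with $\pi^0$ idle and, if there is a final segment, $D(\pi^v)=D$. \emph{Trading at speed $w$} means using $\pi^w$, after projecting $w$ on $[0,\bar v]$ if necessary.

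Let $m=\lceil\Delta^{-1/3}\rceil$, $h=\Delta^{5/12}$ and $R>0$. If $t_*>0$, define $t_0<t_*$ by $q^*(t_0)-v(T-t_0)=R\sqrt\Delta$, so that $t_0\to t_*$. If $t_*=0$, let $t_0=0$. Suppose that there is a final segment, and let $b$ be a function on $(0,u]$. The \emph{envelope strategy} associated with $b$ and $R$ proceeds as follows, until the inventory is exhausted.
\begin{enumerate}
\item Cut $[0,t_0]$ into $m$ equal slices. On each one, trade at the average of $v^*$ over the slice.
\item For $0\le i<m$, let $t_i=t_0+\frac im(T-t_0)$, and let $t_m=T-h$. Put $r_i=u(1-\frac im)$ and observe the rescaled lag $Z_i=(q_{t_i}-v(T-t_i))/\rho$.
\item On $[t_i,t_i+h]$, trade at speed $v+\rho a_i/h$, where $a_i=(Z_i-b(r_i))^+$ for $i<m$ and $a_m=Z_m$. At all other times after $t_0$, trade at speed $v$.
\end{enumerate}

We call a family of strategies \emph{asymptotically optimal} if $\CE\ge\theta_\Delta-o(\sqrt\Delta)$.

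\begin{Theorem}[Optimal envelope]\label{T2}
Assume (H1)-(H3) and $\kappa>0$. The envelope strategies associated with $\beta$ are asymptotically optimal if $R\to\infty$ slowly enough as $\Delta\to0$.
\end{Theorem}

On the final segment, the rule is thus to catch up when the inventory exceeds
$$q^*(t)+\sqrt{\Delta Ds_0}\;\beta\Big(\frac{T-t}{s_0}\Big),$$
and to slow down only in the last instants. The next result shows that this behavior is forced.

\begin{Theorem}[Optimal inventory]\label{T3}
Assume (H1)-(H3) and $\kappa>0$. Suppose also that $t_*>0$ and that $D(\pi)$ is the same for all $\pi\in\Pi_v$. For every asymptotically optimal family, the process $r\mapsto\rho^{-1}(q-q^*)(T-s_0r)$ converges in law under $\PP$, locally uniformly on $(0,u)$, to
$$r\mapsto\beta(u)+B_{u-r}-\max_{r\le r'\le u}\big(\beta(u)+B_{u-r'}-\beta(r')\big).$$
\end{Theorem}

\subsection{The curve $\beta$}

The following statement gathers Theorems 2.3, 2.5, 2.6, 2.7 and 8.2 of \cite{EJ} for the survival function $(1-r^2)^+$. The value function used there is $1-U$.

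\begin{Proposition}[Ekstr\"om and Janson]\label{ej}
For $r\in(0,1)$, define
$$U(r,x)=\sup_{\vartheta\le r}\E\big[(r-\vartheta)^2+1_{\{\vartheta=r,\ x+B_r<0\}}\big],\qquad\beta(r)=\inf\{x:U(r,x)=r^2\},$$
the supremum being over stopping times. Then $\beta$ is the only lower semicontinuous solution of \eqref{ifp}, and it is continuous on $(0,1)$. The supremum is attained at $\vartheta=\inf\{s\ge0:x+B_s\ge\beta(r-s)\}\wedge r$, and
$$U(r,x)=r^2+F(r,x),\qquad\text{where }F(r,x)=\PP(B_r>x,\ \tau>r).$$
\end{Proposition}

The function $F$ is continuous, nonincreasing in $x$, and positive exactly when $x<\beta(r)$. Since $\PP(B_r\ge\beta(r))\le r^2$, the function $\beta$ is bounded from below on $(0,u]$ for every $u<1$. It is also finite. Indeed, $r^2-(r-\vartheta)^2\ge r\vartheta$, and $\PP(B_\vartheta<-x)\le\E\vartheta/x^2$ for $x>0$, so that $\beta(r)\le r^{-1/2}$.

For $r\in[0,1]$, let
$$V(r,x)=\E(B_r-x)^+-\E\big[(x-B_r)^+;\tau\le r\big].$$
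For $b$ continuous and bounded from below on $(0,u]$, let
$$J_b(x)=\E\Big[(x+B_u-\Gamma(0))^--\int_0^u2r\,\Gamma(r)\,dr\Big],\qquad\Gamma(r)=\sup_{r<r'\le u}\big(x+B_{u-r'}-b(r')\big)^+.$$

\begin{Lemma}\label{V}
The function $V$ is continuous, and the following properties hold.
\begin{enumerate}
\item[(a)] $V(r,x)+r^2x=K(r)+I(r,x)$, where $I(r,x)=\E[(B_r-x)^+;\tau>r]$. In particular, $V$ is convex in $x$ and $\partial_xV=-r^2-F\in[-1,-r^2]$.
\item[(b)] $\frac12\partial_{xx}V-\partial_rV=A$ in the sense of distributions, where $A(r,x)=2r(x-\beta(r))^+$.
\item[(c)] $K(1)=0$, and $0<K(r)\le r^{3/2}\sqrt{1-r^2}$ for $0<r<1$.
\item[(d)] If $u<1$, then $J_\beta=V(u,\cdot)$.
\end{enumerate}
\end{Lemma}

\noindent\textbf{Proof:} Continuity holds because $\tau$ has no atom. Optional stopping gives $\E[B_r;\tau\le r]=\E[\beta(\tau);\tau\le r]=K(r)$, which proves (a) and $K(1)=0$. By the strong Markov property,
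$$\E[(x-B_r)^+;\tau\le r]=\int_0^r\E\,A(s,x-B_{r-s})\,ds.$$
This is Duhamel's formula, and (b) follows.

For (c), note that $K(r)$ is the covariance of $B_r$ and $1_{\{\tau\le r\}}$. The upper bound is the Cauchy-Schwarz inequality. Writing $B$ as a bridge plus a linear function shows that $\PP(\tau\le r\mid B_r=x)$ is nondecreasing in $x$. It equals $1$ for $x\ge\beta(r)$ and has mean $r^2<1$. The covariance is therefore positive.

For (d), let $\vartheta$ be the optimal time of Proposition \ref{ej} at $(u,x)$. For a fixed path and a fixed $r$, $\Gamma(r)$ has the form $(x+\text{constant})^+$. Its derivative is $1_{\{\vartheta<u-r\}}$ for all $x$ but one. By Fubini's theorem, the Lipschitz function $J_\beta$ satisfies, almost everywhere,
$$-J_\beta'(x)=\PP(\vartheta=u,\ x+B_u<0)+\E(u-\vartheta)^2=U(u,x)=-\partial_xV(u,x).$$
By dominated convergence, $J_\beta(x)+x$ and $V(u,x)+x$ both tend to $0$ as $x\to-\infty$.\qed

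\section{Proof of the main results}

\subsection{An upper bound for all strategies}

\begin{Proposition}\label{up}
Under (H1)-(H3), $\theta_\Delta\le\theta-\kappa\sqrt\Delta+o(\sqrt\Delta)$.
\end{Proposition}

\noindent\textbf{Proof:} By Lemma \ref{red}, it is enough to bound $\theta-\E\J$ from below, uniformly over strategies.

\emph{Step 1: The case $\kappa=0$.}

Up to $O(\Delta)$, the first two terms of \eqref{loss} have expectation
$$\E\int_0^T\big(H(p(t))-\nu_t[z(\delta+p(t))]\big)dt.$$
The integrand is at least $\nu_t[\nabla\psi_{p(t)}]$. By \eqref{dyn}, each deterministic time interval contributes at least $-C\Delta$. Since $q_T>-\Delta$, the terminal terms of \eqref{loss} are at least $(p_+-p(T))q_T^+-C\Delta$. Hence $\theta-\E\J\ge-C\Delta$, which settles the case $\kappa=0$. From now on there is a final segment and $u<1$.

\emph{Step 2: Reduction to a singular control problem.}

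Define
$$g_\pm(y,\nu)=H(p_\pm)-\nu[z(\delta+p_\pm)+\nabla\psi_{p_\pm}]\ge0,\qquad\chi=(\psi_{p_+}-\psi_{p_-})/G.$$
On $[p_-,p_+]$ we have $H(p)=pv-L(v)$. Subtracting the two definitions gives, for \emph{every} action,
\begin{equation}\label{key}
\nu[z+\nabla\chi]=v+\frac{g_--g_+}G.
\end{equation}
For $t\in[t_*,T]$, set
$$Z_t=\frac{q_t-q^*(t)-\Delta\chi(Y_t)}\rho,\qquad\xi_t=\int_{t_*}^t\frac{g_-(Y_s,\nu_s)}{G\rho}\,ds,\qquad\eta_t=\int_{t_*}^t\frac{g_+(Y_s,\nu_s)}{G\rho}\,ds.$$
By \eqref{key},
\begin{equation}\label{dec}
Z_t=Z_{t_*}+N_t-\xi_t+\eta_t,\qquad d\langle N\rangle_t=\frac{\DD(Y_t,\nu_t)}{Ds_0}\,dt,\qquad\DD(y,\nu)=\nu[(z+\nabla\chi)^2].
\end{equation}
Here $N$ is a $\PP$-martingale with jumps $O(\sqrt\Delta)$, and its drift under $\Q$ is $O(\sqrt\Delta)$. The process $\xi$ measures catching up, and $\eta$ measures slowing down.

By \eqref{pp}, $p(t)$ is the average of $p_-$ and $p_+$ with weights $u^2-r^2$ and $1-u^2+r^2$. We use Step 1 on $[0,t_*]$ and \eqref{dyn} on $[t_*,T]$. Since $Z_T^-=O(\sqrt\Delta)$, we obtain
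\begin{equation}\label{sing}
\frac{\theta-\E\J}{G\rho}\ge\E\Big[\int(u^2-r^2)\,d\xi+\int(1-u^2+r^2)\,d\eta+u^2Z_T^++(1-u^2)Z_T^-\Big]-C\sqrt\Delta.
\end{equation}

\emph{Step 3: Reducing the variance below $D$ is costly.}

By \eqref{key}, $\bar g_+(\pi)=\bar g_-(\pi)=0$ if and only if $\pi\in\Pi_v$. For such a tactic, $g_\pm$ vanish on the support of $\mu_\pi$, which is a closed irreducible class. So $\chi-\chi_\pi$ is constant there, and $\bar\DD(\pi)=D(\pi)$. By compactness of the set of tactics,
$$\min_\pi\big(\bar\DD+\lambda\bar g_++\lambda\bar g_-\big)(\pi)\to D\qquad\text{as }\lambda\to\infty.$$
For each $\ep'>0$, Lemma \ref{erg} then provides $\lambda$ and $j:\mathcal Y\to\mathbb R$ such that, for all $(y,\nu)$,
\begin{equation}\label{var}
\DD+\nu[\nabla j]\ge D-\ep'-\lambda(g_++g_-).
\end{equation}

\emph{Step 4: A test function.}

Let $\ep>0$ be small, and let $\omega$ be a smooth probability density with compact support in $(0,\ep)\times(-\ep,\ep)$. Write $f^\ep(r,x)=\int f(r+r',x+x')\,\omega(r',x')\,dr'dx'$. Set
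$$r_\ep=u-2\ep,\qquad c_\ep=\int(r_\ep+r')^2\omega,\qquad\alpha=1-\sqrt\ep,\qquad\Psi(r,x)=\alpha\big(V^\ep(r,x)+c_\ep x\big).$$
On $[0,u]\times\mathbb R$, the function $\Psi$ is smooth and convex in $x$. Its derivatives that involve $x$ are bounded, because $V$ is Lipschitz in $x$. Since $0<u^2-c_\ep\le4\ep$ and $u<1$, the number
$$\iota=\min\big(\alpha(u^2-c_\ep),\ 1-u^2-\alpha(1-c_\ep)\big)$$
is positive for small $\ep$. Lemma \ref{V} gives
\begin{equation}\label{grad}
u^2-r^2-\Psi_x\ge\iota+\alpha F^\ep,\qquad1-u^2+r^2+\Psi_x\ge\iota+r^2,\qquad\tfrac12\Psi_{xx}-\Psi_r=\alpha A^\ep.
\end{equation}
From $V(r,x)\le x^-+\sqrt r$ and from Lemma \ref{V}(a), we also get
\begin{equation}\label{ends}
\Psi(0,x)\le u^2x^++(1-u^2)x^-+o_\ep(1),\qquad\Psi(r_\ep,x)\ge K(u)+\alpha I^\ep(r_\ep,x)-o_\ep(1),
\end{equation}
where $o_\ep(1)$ is independent of $x$ and tends to $0$ with $\ep$.

\emph{Step 5: Verification.}

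The jumps of $Z$ are $-\Delta(z+\nabla\chi)/\rho=O(\sqrt\Delta)$ and occur at rate $O(1/\Delta)$. By Taylor's formula, the process
$$\Psi(r,Z_t)+\frac\Delta{2Ds_0}\Psi_{xx}(r,Z_t)\,j(Y_t),$$
which is bounded for fixed $\Delta$, has drift
$$\Psi_x(\dot\eta-\dot\xi)+\frac{\frac12\Psi_{xx}-\Psi_r}{s_0}+\frac{\Psi_{xx}}{2Ds_0}\big(\DD+\nu_t[\nabla j]-D\big)+O(\sqrt\Delta).$$
The constant in the remainder depends on $\ep$ and $\ep'$. By \eqref{var} and $0\le\Psi_{xx}\le C_\ep$, the third term is at least $-C_\ep\ep'-C_\ep\lambda\rho(\dot\xi+\dot\eta)$. For small $\Delta$ we have $C_\ep\lambda\rho\le\iota$, so the margin $\iota$ in \eqref{grad} absorbs this last quantity.

Suppose that $t_*>0$, and write $Z(r)=Z_{T-s_0r}$. We integrate the drift over the period $r\le r_\ep$ and combine the result with \eqref{sing}, \eqref{grad} and \eqref{ends}. Since $\ep'$ is arbitrary, we obtain
\begin{multline}\label{fine}
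\frac{\theta-\E\J}{G\rho}\ge K(u)-o_\ep(1)-o(1)\\
+\alpha\,\E\Big[I^\ep(r_\ep,Z(r_\ep))+\int_0^{r_\ep}A^\ep(r,Z(r))\,dr+\int_{r\le r_\ep}F^\ep(r,Z)\,d\xi+\int_{r\le r_\ep}r^2\,d\eta\Big].
\end{multline}
Here $o(1)\to0$ as $\Delta\to0$ for fixed $\ep$, uniformly over strategies. The bracket is nonnegative, so it remains to let $\Delta\to0$ and then $\ep\to0$.

If $t_*=0$, we integrate over $r\le u$ instead. Then $Z(u)=O(\sqrt\Delta)$, and $\Psi(u,0)$ tends to $V(u,0)=K(u)+\E[B_u^+;\tau>u]$ as $\ep\to0$.\qed

\subsection{The value of an envelope strategy}

\begin{Proposition}\label{low}
Assume (H1)-(H3) and that there is a final segment. Let $b$ be continuous and bounded from below on $(0,u]$. Put $x_0=b(u)$ if $t_*>0$, and $x_0=0$ if $t_*=0$. The envelope strategy satisfies
$$\lim_{R\to\infty}\limsup_{\Delta\to0}\Big|\frac{\theta-\CE}{G\rho}-u^2x_0-J_b(x_0)\Big|=0.$$
\end{Proposition}

\noindent\textbf{Proof:} We fix $R$. Constants may depend on $R$, except in bounds of the form $C/R$.

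\emph{Step 1: Averaging.}

It is convenient to let the rule run on, with its original intensities, after the inventory has become nonpositive. This changes $\J$ by at most $C(q_T^-+(q_T^-)^2)$, where $q$ now denotes the inventory of the continued rule. We account for this in Step 3.

Let $w_t$ be the speed in use. It changes at $O(m)$ deterministic dates. Using the Poisson equations of Lemma \ref{erg} between these dates, we get
\begin{equation}\label{avg}
q_t=q_0-\int_0^tw_s\,ds+M_t+O(m\Delta),\qquad\Delta\sum z\delta=-\int_0^TL(w_s)\,ds+M'_T+O(m\Delta).
\end{equation}
The martingales $M$ and $M'$ have jumps and brackets $O(\Delta)$, and $m\Delta=O(\Delta^{2/3})$. Under the tactic $\pi$, the jumps of $M$ are $-\Delta(z+\nabla\chi_\pi)$. One more use of the Poisson equation gives
\begin{equation}\label{br}
\Delta^{-1}\langle M\rangle_t-\int_0^tD(\pi^{w_s})\,ds\to0\quad\text{in }L^2.
\end{equation}
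Let $\mathcal B(t,w)=L(w)-p(t)w+H(p(t))\ge0$. By \eqref{avg}, identity \eqref{loss} becomes
\begin{equation}\label{loss2}
\theta-\J=\int_0^T\mathcal B(t,w_t)\,dt+\phi\int_0^T(q-q^*)^2dt+M''+O(|q_T|+m\Delta),
\end{equation}
where $\E M''=0$ and $\E(M'')^2=O(\Delta)$. The variable $\Xi=1+(\sup_t|M_t|+|M''|)/\sqrt\Delta$ is bounded in $L^2$.

\emph{Step 2: The loss outside the windows $[t_i,t_i+h]$ is negligible.}

On a slice of $[0,t_0]$, Jensen's inequality gives $\int\mathcal B(t,w)\,dt\le\int p(t)(v^*-w)\,dt$. Since $\int(v^*-w)\,dt=0$ and $p$ is Lipschitz, this is at most $Cm^{-2}$ times the oscillation of $v^*$ on the slice. As $v^*$ is monotone, the slices contribute $O(m^{-2})=o(\sqrt\Delta)$ in total.

Next, $\mathcal B(t,v)=0$ on $[t_*,T]$, while $\mathcal B(t,v)\le(p(t)-p_+)(v^*(t)-v)$ before $t_*$ by convexity. Hence
\begin{equation}\label{base}
\int_{t_0}^T\mathcal B(t,v)\,dt\le(p(t_0)-p_+)R\sqrt\Delta=o(\sqrt\Delta).
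\end{equation}

\emph{Step 3: The loss in the windows.}

Write the speed in window $i$, after projection, as $w_i=v+\rho\tilde a_i/h$. Let $\hat Z_i=Z_i+\sum_{k<i}\tilde a_k$. By \eqref{avg},
$$\hat Z_i=Z_0+(M_{t_i}-M_{t_0})/\rho+O(\Delta^{1/6}).$$
If $t_*=0$, then $Z_0=0$. Otherwise $Z_0=(R\sqrt\Delta+M_{t_0})/\rho+O(\Delta^{1/6})$. By induction, for $i<m$,
$$0\le\sum_{k\le i}\tilde a_k\le\Gamma_i:=\max_{k\le i}\big(\hat Z_k-b(r_k)\big)^+,$$
with equality on the right if no projection occurs. Thus $\max_i|Z_i|$, $\max_i|a_i|$ and $\sum_i|\tilde a_i|$ are at most $C\Xi$. Since $\rho/h\to0$, we have $\max_i|w_i-v|\to0$ in probability, and the probability of a projection tends to $0$.

It follows that $|q-q^*|\le C(m^{-1}+\sqrt\Delta\,\Xi)$. Also,
$$q_T=\rho(Z_m-\tilde a_m)+M_T-M_{T-h}+O(m\Delta),$$
so $q_T/\sqrt\Delta$ is bounded by $C\Xi$ and tends to $0$ in probability, hence in $L^1$.

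In addition to \eqref{base}, window $i$ contributes
$$\rho\tilde a_i\Big(\frac{L(w_i)-L(v)}{w_i-v}-p(t_i)+O(h)\Big)$$
to $\int\mathcal B$. The difference quotient is bounded, and it tends to $p_\pm$ as $w_i\to v\pm$. By \eqref{pp}, $p(t_i)=p_+-G(u^2-r_i^2)+o(1)$ uniformly in $i$.

We return to the actual strategy. Its payoff is bounded, so these estimates give
$$|\J-\theta|\le C\min(1,\sqrt\Delta\,\Xi+\Delta\Xi^2)\le C\sqrt\Delta\,\Xi.$$
By Lemma \ref{red}, $\CE=\E\J+O(\Delta)$. Using \eqref{loss2} and uniform integrability, we obtain $(\theta-\CE)/(G\rho)=\E\Phi+o(1)$, where
$$\Phi=u^2\hat Z_m+(\hat Z_m-\Gamma_{m-1})^--\sum_{i<m}(r_i^2-r_{i+1}^2)\Gamma_i.$$
Indeed, when no projection occurs, summation by parts shows that
\begin{equation}\label{phi}
\Phi=\sum_{i<m}(u^2-r_i^2)a_i+u^2Z_m^++(1-u^2)Z_m^-.
\end{equation}

\emph{Step 4: Passing to the limit.}

For given increments $\hat Z_i-Z_0$, the variable $\Phi$ is a $3$-Lipschitz function of $Z_0$. It is constant on $\{Z_0\ge b(u)\}$, since $r_0=u$. If $t_*>0$, Chebyshev's inequality gives $\E(b(u)-Z_0)^+\le C/R+o(1)$ for large $R$. In both cases we may therefore replace $Z_0$ by $x_0$, with an error of at most $C/R+o(1)$.

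The windows have total length $(m+1)h\to0$. By \eqref{br}, the bracket of $(M_t-M_{t_0})/\rho$ is $(t-t_0)/s_0+o(1)$ in probability. A martingale with uniformly vanishing jumps, whose bracket converges in probability to a linear function, converges to a Brownian motion \cite[Theorem 7.1.4]{EK}. So the path $r_i\mapsto\hat Z_i-Z_0$ converges in law to $r\mapsto B_{u-r}$. Along uniformly convergent paths, the continuity of $b$ makes the maxima $\Gamma_i$ converge to the corresponding suprema $\Gamma(r)$, including at $r=0$. Uniform integrability then gives the limit $u^2x_0+J_b(x_0)$.\qed

\noindent\textbf{Proof of Theorems \ref{T1} and \ref{T2}:} Suppose that there is a final segment with $u<1$, and take $b=\beta$. By Lemma \ref{V}, $u^2x_0+J_\beta(x_0)=K(u)+I(u,x_0)$, and $I(u,\beta(u))=0$. Propositions \ref{up} and \ref{low}, with a diagonal choice of $R$, prove both theorems in this case. Two cases with $\kappa=0$ remain.

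\emph{A final segment with $u=1$.} Use the envelope strategy with $b(r_0)=-R$ and $b(r_i)=+\infty$ for $i\ge1$. Steps 1 to 3 apply unchanged. The right-hand side of \eqref{phi} reduces to $Z_m^+\le(\hat Z_m-Z_0-R)^+$, whose expectation is at most $C/R$.

\emph{No final segment.} Then $t_*>0$, and either $t_*=T$ or $v=0$. Keep the slices on $[0,t_0]$. Let
$$T'=\min(T,t_*+h),\qquad h'=T'-t_0,\qquad Z=\big(q_{t_0}-v(T-t_0)\big)/\sqrt\Delta.$$
Trade at speed $v+\sqrt\Delta Z/h'$ on $[t_0,T']$, and stay idle afterwards. We have $h'\to0$ and $\sqrt\Delta/h'\to0$. When $t_*=T$, the latter holds because $R\sqrt\Delta/h'$ is the average of $v^*-v$ over $[t_0,T]$.

Steps 1 and 2 apply. On $[t_0,T']$ we have $p\ge p_+$, so the computation of Step 3 bounds the contribution of this window by $C\sqrt\Delta Z^-$, up to a term that is $o(\sqrt\Delta)$ in $L^1$. The same bound holds for $|q_T|$, and again $\CE=\E\J+O(\Delta)$. Finally $Z=R+M_{t_0}/\sqrt\Delta+o(1)$, so that $\E Z^-\le C/R+o(1)$.

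In both cases $\limsup(\theta-\theta_\Delta)/\sqrt\Delta\le C/R$ for all large $R$, and Proposition \ref{up} concludes.\qed

\subsection{The inventory of an asymptotically optimal strategy}

\noindent\textbf{Proof of Theorem \ref{T3}:} We use the notation of Proposition \ref{up} and index processes by $r$. By Theorem \ref{T1} and Lemma \ref{red}, $\limsup(\theta-\E\J)/(G\rho)\le K(u)$.

\emph{Step 1: The noise is Brownian.}

Since $g_\pm$ are bounded, \eqref{sing} implies $\E\int_{t_*}^T(g_++g_-)\,dt\to0$. As $D(\pi)$ is constant on $\Pi_v$, the argument for \eqref{var} also gives a reverse inequality $\DD+\nu[\nabla j']\le D+\ep'+\lambda'(g_++g_-)$. With \eqref{dyn}, the two inequalities show that $\langle N\rangle(r)\to u-r$ in probability. So $N$ converges in law to $r\mapsto B_{u-r}$, under both $\Q$ and $\PP$.

\emph{Step 2: The remainders in \eqref{fine} vanish.}

Fix $a>0$ and a compact interval $\mathcal I\subset(0,u)$. By continuity of $\beta$ and $F$, there is $c>0$ such that, for all small $\ep$ and all $r\in\mathcal I$,
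$$A^\ep(r,x)\ge c(x-\beta(r)-a)^+,\qquad F^\ep(r,x)\ge c1_{\{x\le\beta(r)-a\}},\qquad I^\ep(r_\ep,x)\ge c1_{\{x\le\beta(u)-a\}}.$$
Letting $\Delta\to0$ and then $\ep\to0$ in \eqref{fine} gives
\begin{equation}\label{three}
\E\int_{\mathcal I}(Z-\beta-a)^+dr\to0,\qquad\E\int_{\mathcal I}1_{\{Z\le\beta-a\}}\,d\xi\to0,\qquad\E\int_{\mathcal I}d\eta\to0,
\end{equation}
and
\begin{equation}\label{init}
\lim_{\ep\to0}\limsup_{\Delta\to0}\Q\big(Z(r_\ep)\le\beta(u)-a\big)=0.
\end{equation}
By \eqref{dec}, $Z(r)\le Z(r')+N(r)-N(r')+\eta(r)-\eta(r')$ for $r'>r$. Average this inequality over $r'$ in a short interval adjacent to $r$. Using Step 1 and \eqref{three} on a slightly larger $\mathcal I$, we find that $\sup_{\mathcal I}(Z-\beta)^+\to0$ in probability.

\emph{Step 3: Identification of the reflection.}

Fix $\ep$. For $r\le r_\ep$, let
$$\hat Z(r)=Z(r_\ep)+N(r)-N(r_\ep),\qquad\hat\xi(r)=\xi(r)-\xi(r_\ep),\qquad\hat\Gamma(r)=\sup_{[r,r_\ep]}(\hat Z-\beta)^+.$$
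Below, $o(1)$ is in probability, uniformly for $r$ bounded away from $0$. By \eqref{dec} and \eqref{three}, $Z=\hat Z-\hat\xi+o(1)$. Since $Z\le\beta+o(1)$ and $\hat\xi$ increases with time, $\hat\xi\ge\hat\Gamma-o(1)$.

Conversely, $\hat\xi\le\hat\Gamma+a+o(1)$ whenever $Z>\beta-a$. By \eqref{three}, the total increase of $\hat\xi$ at all other times is $o(1)$. As $a$ is arbitrary, $Z=\hat Z-\hat\Gamma+o(1)$.

By \eqref{init} and the last claim of Step 2, $Z(r_\ep)\to\beta(u)$ in probability when $\Delta\to0$ and then $\ep\to0$. The reflection map is Lipschitz in the starting point and in the driving path. So the difference between $Z$ and the reflection of $\beta(u)+N$ on $\beta$ tends to $0$, locally uniformly on $(0,u)$. This holds in $\Q$-probability, hence in $\PP$-probability. Since $Z=(q-q^*)/\rho+O(\sqrt\Delta)$, Step 1 completes the proof.\qed

\section{Examples and properties}

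\subsection{Finitely many actions}

A final segment requires a corner of $L$, so $\kappa=0$ when $L$ is differentiable. Discrete actions lead to the opposite situation.

\begin{Corollary}
Assume (H1) and (H2), and suppose that each $\mathcal N(y)$ is the convex hull of finitely many actions. Among the values of $q_0$ that satisfy (H3) and for which the deadline is binding, meaning $v>0$, all but finitely many have $\kappa>0$ and $t_*>0$.
\end{Corollary}

\noindent\textbf{Proof:} The maximum in Lemma \ref{erg} is attained at extreme actions. So $H$, and therefore $L$, is piecewise linear with finitely many pieces. If $v>0$, then $p$ is strictly decreasing and equals a slope of $L$ at only finitely many dates. Thus $v^*$ is a step function and there is a final segment.

If $u=1$, then $p(T)=L'_-(v)$. Going backwards from $(q^*(T),p(T))=(0,L'_-(v))$, the speed moves to the next vertex each time $p$ reaches a slope, and this determines $q_0$. If $t_*=0$, then $q_0=vT$. Each corner thus excludes at most two values of $q_0$.\qed

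Consider the driftless model of \cite{GL}, with intensity $\Lambda(\delta)/\Delta$, finitely many admissible quotes, and the option of not quoting. Randomization does not change its Hamilton-Jacobi system, which involves the maximum of a linear function of $\nu$. Here $L$ is the lower convex envelope of $(0,0)$ and the points $(\Lambda(\delta),-\delta\Lambda(\delta))$. Moreover $D(\pi)=v(\pi)$, so the variance condition of Theorem \ref{T3} always holds.

Suppose that $\Lambda$ is exponential, that the grid has tick size $\varpi$, and that the final quote is interior to the grid. Consecutive slopes of $L$ then differ by $\varpi$, so $G=\varpi$. For $t_*>0$ we get
$$s_0=\sqrt{\frac{2\varpi}{\gamma\sigma^2v}},\qquad\kappa=\varpi^{5/4}\Big(\frac{2v}{\gamma\sigma^2}\Big)^{1/4}K(u).$$

\subsection{The cost of never falling behind the curve}

A natural alternative is to catch up whenever the inventory exceeds the Almgren-Chriss curve. This is the envelope $b=0$. Since $\E\max_{[0,s]}B=\sqrt{2s/\pi}$, Proposition \ref{low} shows that its loss is governed by
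$$J_0(0)=\sqrt{\frac{2u}\pi}\Big(1-\frac8{15}u^2\Big)$$
in place of $K(u)$. We have $1-\frac8{15}u^2\ge2u\sqrt{\frac7{15}(1-u^2)}$. For $t_*>0$ and $u<1$, Lemma \ref{V}(c) therefore shows that this rule asymptotically loses at least $\sqrt{56/(15\pi)}>1.09$ times as much as the optimal envelope. The same bound shows that the ratio tends to infinity as $u\to0$ or $u\to1$.

\section*{Conclusion}

For the finite-state books considered here, an Almgren-Chriss curve, stationary tactics and an envelope solve the liquidation problem up to $o(\sqrt\Delta)$. Given the trading curve, the cost of non-execution risk at this order depends on the book through two numbers only: the jump $G$ in marginal cost at the final speed, and the variance $D$ of the executed volume. These numbers set the scales of the envelope, whose shape is always given by \eqref{ifp}. Price drift, permanent impact, several assets and the size of the remainder are not treated here.

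\end{document}
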